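# A simple bad example for iterative rounding for mincost k-connected spanning subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aazami, Cheriyan and Laekhanukit showed that the standard LP relaxation of the mincost $k$-connected spanning subgraph problem, with some variables fixed, can have an extreme point whose free variables are all positive and $O(1/\sqrt{k})$. We give a short, self-contained proof of their theorem. For all integers $p\ge 2$ and $k\ge p(p-1)+2$, we construct a simple graph on $(p+2)(k-1)$ nodes with the following property: once the edges of a certain $(k-1)$-connected spanning subgraph are fixed at one, the vector with value $1/p$ on every other edge is an extreme point. Feasibility follows from a two-case description of the small node cuts, and extremality follows by subtracting tight constraints in pairs.

*Keywords:* iterative rounding, setpair LP, extreme points, node connectivity, connectivity augmentation

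*MSC:* 90C27, 68W25, 05C40

## 1. Introduction

Network design asks for a cheapest subgraph that meets given connectivity requirements. Such problems are usually NP-hard, and many approximation algorithms for them round a solution of a linear programming (LP) relaxation. The quality of the rounding often depends on the structure of the extreme points of that LP.

The *iterative rounding* method of Jain [9] is a prime example. Each iteration computes an optimal extreme point and fixes a free variable of largest value at one. If that value is always at least $1/\alpha$, then the result costs at most $\alpha$ times the LP optimum. For edge-connectivity requirements, Jain proved that $\alpha=2$ works.

A graph is *$k$-connected* if it has more than $k$ nodes and cannot be disconnected by deleting fewer than $k$ nodes. The *mincost $k$-connected spanning subgraph* problem asks for a cheapest such spanning subgraph of an undirected graph with nonnegative edge costs. Its standard LP relaxation uses the setpairs of Frank and Jordán [8]. Cheriyan and Végh [6] obtained a constant guarantee for graphs with sufficiently many nodes relative to $k$, by applying iterative rounding after a preprocessing step. Belgi and Nutov recently obtained constant guarantees by other methods, first for increasing the connectivity by one [2] and then in general [3].

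The analogue of Jain's bound fails for this problem. Extreme points with only small values were first found for more general problems, see [4, 5, 7]. Aazami, Cheriyan and Laekhanukit [1] then gave an example for $k$-connectivity itself, building on a graph of Ravi and Williamson [11]. We know of no other proof of their theorem. Their base graph has $p$ columns, each a sequence of $\Theta(p^2)$ cliques of varying sizes. They add two kinds of augmenting edges and modify them at special rows called breakpoints. They establish connectivity by constructing fans, feasibility by augmenting paths or by listing the deficient sets, and extremality by a two-stage elimination on a block matrix.

Our contribution is a simpler example with a much shorter proof. Each column is a single clique, and one rule defines all the augmenting edges. The tight constraints of a column say that it sends one unit of flow along $p$ paths. Each remaining tight constraint in our system selects one path from every column and says that the selected paths carry one unit in total. Comparing selections that differ in a single column shows that every path carries $1/p$.

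We keep the overall plan of [1]: a base graph with a central clique and $p$ columns, a chain of tight setpairs in each column, and single nodes whose constraints link the columns. Using cliques and a matching to imitate directed cuts is an idea of Lando and Nutov [10]. The shrinking step that opens Appendix A.2 is also known, see [3, Section 1.3]. Our proof invokes no result of these papers.

We write $[m]=\{1,\dots,m\}$. A *setpair* of a graph $G=(V,E)$ is a pair $(X,Y)$ of disjoint nonempty node sets, called its *sides*. Its *boundary* is $Z=V\setminus(X\cup Y)$, and its *requirement* is $f(X,Y)=k-|Z|$. An edge *covers* the setpair if it joins $X$ to $Y$, and $\delta(X,Y)$ is the set of such edges. For $D\subseteq E$, let $x(D)=\sum_{e\in D}x_e$. The relaxation is

$$
\begin{aligned}
(\texttt{Setpair-LP})\qquad \min\ & \sum_{e\in E}c_ex_e\\
\text{subject to }\ & x(\delta(X,Y))\ge f(X,Y) &&\text{for every setpair }(X,Y),\\
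&0\le x_e\le 1&&\text{for every } e\in E.
\end{aligned}
$$

A setpair is *tight* for $x$ if its constraint holds with equality. We prove the following.

**Theorem 1.1.** *Let $p\ge 2$ and $k\ge p(p-1)+2$ be integers. There is a simple graph $G=(V,E)$ on $(p+2)(k-1)$ nodes, and a partition of $E$ into nonempty sets $E_0$ and $F$, such that:*

1. *the graph $(V,E_0)$ is $(k-1)$-connected;*
2. *the LP obtained from* (`Setpair-LP`) *by fixing $x_e=1$ for all $e\in E_0$ has an extreme point with $x_e=1/p$ for all $e\in F$.*

Theorem 1.1 of [1] asserts the bound $1/p$ for $k=4p(p-1)$, and the example there raises the connectivity from $4p(p-1)$ to $4p(p-1)+1$. Both of these values are admissible choices of $k$ above. Moreover, for every $k\ge4$ we may take $p=\lfloor\sqrt{k}\rfloor$.

## 2. Extreme point example

### 2.1. The base graph

Put $L=k-1$, so that $L\ge p(p-1)+1>p$. The *base graph* $G_0=(V,E_0)$ is built from the following disjoint parts.

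- There are $L$ pairwise nonadjacent nodes $w_1,\dots,w_L$.
- The *central clique* $C$ has $L-p$ nodes, each adjacent to all of $w_1,\dots,w_L$. We give one node of $C$ the name $w_{L+1}$.
- For each $i\in[p]$, *column* $i$ is a clique $A_i=\{a_{i,0},a_{i,1},\dots,a_{i,L}\}$. It is attached to the rest of the graph by the matching $\{a_{i,t}w_t : t\in[L]\}$.

There are no other base edges, and $|V|=(p+2)L$. For $t\in[L]$, the node $w_t$ has exactly $L$ neighbours, namely the nodes of $C$ and $a_{1,t},\dots,a_{p,t}$.

**Claim 2.1.** *Let $(X,Y)$ be a setpair that is covered by no base edge and whose boundary $Z$ has at most $L$ nodes. Then $|Z|=L$ and, after possibly exchanging $X$ and $Y$, one of the following holds.*

*(a) There is an $i\in[p]$ such that $a_{i,0}\in X$, $w_{L+1}\in Y$, and for each $t\in[L]$ we have $a_{i,t}\in X$ or $w_t\in Y$.*

*(b) There is a $t\in[L]$ such that $w_t\in X$, and $a_{i,s}\in Y$ for all $i\in[p]$ and all $s\ne t$.*

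*In particular, $G_0$ is $L$-connected.*

See Appendix A.1 for the proof.

### 2.2. Augmenting edges

Give each $t\in[L]$ a *label* $\sigma_t=(\sigma_t(1),\dots,\sigma_t(p))\in[p]^p$, in such a way that every vector with at most one entry different from $1$ occurs as a label. This is possible because there are $p(p-1)+1\le L$ such vectors. Any remaining labels are arbitrary, and repetitions are allowed.

For $i,j\in[p]$, let $t_1<\dots<t_m$ be the indices $t\in[L]$ with $\sigma_t(i)=j$. Our choice of labels gives $m\ge1$. Define

$$
P_{i,j}=\{\,a_{i,0}w_{t_1},\ \ a_{i,t_1}w_{t_2},\ \ \dots,\ \ a_{i,t_m}w_{L+1}\,\}.
$$

We order these edges as listed and think of them as the arcs of a path $0\to t_1\to\dots\to t_m\to L+1$. The set of *augmenting edges* is $F=\bigcup_{i,j}P_{i,j}$, and $G=(V,E_0\cup F)$. Table 1 shows the smallest case.

| | $j=1$ | $j=2$ |
|---|---|---|
| $i=1$ | $0\to1\to3\to4$ | $0\to2\to4$ |
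| $i=2$ | $0\to1\to2\to4$ | $0\to3\to4$ |

Table 1: The paths $P_{i,j}$ for $p=2$, $L=3$ and labels $\sigma_1=(1,1)$, $\sigma_2=(2,1)$, $\sigma_3=(1,2)$. An arc $s\to t$ stands for the edge $a_{i,s}w_t$.

An edge $a_{i,s}w_t$ of $P_{i,j}$ has $s<t$, so it is not a base edge. At least one of $s,t$ lies in $[L]$, and the label of that index determines $j$. Hence the sets $P_{i,j}$ are pairwise disjoint, and $G$ is simple. For $t\in[L]$, the node $w_t$ is incident to exactly $p$ augmenting edges, one from $P_{i,\sigma_t(i)}$ for each $i$.

Let $x^*$ have value $1$ on $E_0$ and value $1/p$ on $F$.

**Claim 2.2.** *The vector $x^*$ is feasible for* (`Setpair-LP`).

See Appendix A.2 for the proof.

### 2.3. Rank of the incidence matrix

For $U\subseteq V$, let $\Gamma(U)$ be the set of nodes outside $U$ that are adjacent to $U$ in $G_0$, and let $\xi(U)=V\setminus(U\cup\Gamma(U))$. Let $\mathcal L$ consist of the setpairs $(U,\xi(U))$ for the sets

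$$
U=\{w_t\}\quad(t\in[L])\qquad\text{and}\qquad U=S_{i,t}=\{a_{i,0},\dots,a_{i,t}\}\quad(i\in[p],\ 0\le t\le L).
$$

By definition, no base edge covers any of them.

**Claim 2.3.** *Every setpair in $\mathcal L$ has requirement $1$ and is covered by exactly $p$ augmenting edges. Hence it is tight for $x^*$.*

**Proof:** The boundaries are

$$
\Gamma(\{w_t\})=C\cup\{a_{1,t},\dots,a_{p,t}\},\qquad
\Gamma(S_{i,t})=\{w_1,\dots,w_t\}\cup\{a_{i,t+1},\dots,a_{i,L}\}.
$$

Each has $L=k-1$ nodes. The setpair of $\{w_t\}$ is covered by the $p$ augmenting edges at $w_t$. The setpair of $S_{i,t}$ is covered precisely by the augmenting edges $a_{i,s}w_u$ with $s\le t<u$. Each of $P_{i,1},\dots,P_{i,p}$ has exactly one such edge, because its indices increase from $0$ to $L+1$. □

Let $B$ be the $\mathcal L\times F$ incidence matrix, with entry $1$ where the edge covers the setpair and $0$ elsewhere.

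**Claim 2.4.** *The only solution $x\in\mathbb R^F$ of $Bx=\mathbf 1$ is the vector with all entries $1/p$. Thus $B$ has full column rank.*

See Appendix A.3 for the proof.

Theorem 1.1 now follows. Claim 2.1 gives part 1. For part 2, fix the variables of $E_0$ at one. By Claims 2.2–2.4, the restriction of $x^*$ to $F$ is feasible and is the unique solution of a system of constraints that are tight for it. It is therefore an extreme point. □

## 3. Conclusions

For $p=\lfloor\sqrt k\rfloor$, our example has $\Theta(k^{1.5})$ nodes, compared with $\Theta(k^{2.5})$ in [1]. It retains the two further features noted there: it is an instance of increasing the connectivity by one, and the smaller sides of the defining tight setpairs form a laminar family.

Suitable costs force the small values to appear. Let $c_e$ be the number of setpairs in $\mathcal L$ that $e$ covers, so that base edges cost nothing. Summing the constraints of $\mathcal L$ shows that every feasible solution of (`Setpair-LP`) costs at least $|\mathcal L|$, with equality exactly when all these constraints are tight. By Claims 2.2–2.4, every optimal solution has value $1/p$ on all of $F$, whichever base edges have been fixed at one. So the first augmenting edge that iterative rounding picks has value $1/p$.

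Consequently, an analysis based on the largest value in each iteration cannot give a guarantee better than $\lfloor\sqrt k\rfloor$ for any $k\ge4$. As in [1], this limits the standard analysis. We claim no such lower bound on the integrality gap or on the cost of the subgraph that the method finally returns.

## Appendix A. Proofs of claims

### Appendix A.1. Proof of Claim 2.1

All adjacencies in this proof are in $G_0$. No node of $X$ is adjacent to a node of $Y$, so no clique meets both sides.

*Case 1: $C\not\subseteq Z$.* We may assume that $C$ meets $Y$. Then $X$ avoids $C\cup\{w_1,\dots,w_L\}$. So $X$ meets some column $A_i$, and $Y$ avoids that column. For each $t\in[L]$, the nodes $a_{i,t}\in X\cup Z$ and $w_t\in Y\cup Z$ are adjacent, so at least one of them is in $Z$. These $L$ pairs are disjoint and $|Z|\le L$. Hence $Z$ consists of exactly one node from each pair and nothing else. This gives $|Z|=L$ and (a).

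*Case 2: $C\subseteq Z$.* Now $Z$ has at most $p<L$ nodes outside $C$. It therefore avoids one of the $L$ disjoint stars $\{w_s,a_{1,s},\dots,a_{p,s}\}$, $s\in[L]$. This star is connected, so it lies within one side, say $Y$. Then every column meets $Y$, and so $X\subseteq\{w_1,\dots,w_L\}$. Pick $w_t\in X$. Its $L$ neighbours are in neither $X$ nor $Y$, so $Z=C\cup\{a_{1,t},\dots,a_{p,t}\}$. All other column nodes lie in $Y$. This gives $|Z|=L$ and (b).

Finally, if deleting fewer than $L$ nodes disconnected $G_0$, those nodes would form the boundary of a setpair covered by no base edge. We have just excluded this. Since $|V|>L$, the graph $G_0$ is $L$-connected. □

### Appendix A.2. Proof of Claim 2.2

Suppose that $x^*$ violates the constraint of a setpair $(X,Y)$, and choose one whose boundary $Z$ is largest. Its requirement is positive, so $|Z|\le L$ and $|X|+|Y|\ge(p+1)L\ge3$.

If a base edge covers $(X,Y)$, then one of its ends lies in a side with at least two nodes. Move that end into $Z$. The requirement drops by one and $x^*(\delta(X,Y))$ drops by at least one. The new setpair is still violated, contrary to our choice.

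So no base edge covers $(X,Y)$, and Claim 2.1 applies. The requirement is $k-L=1$, so we reach a contradiction once we find $p$ augmenting edges covering $(X,Y)$.

In case (a), for each $j\in[p]$ take the first edge $a_{i,s}w_t$ of $P_{i,j}$ with $w_t\in Y$. It exists because $w_{L+1}\in Y$. Either $s=0$, or the preceding edge has the end $w_s\notin Y$. Either way, (a) gives $a_{i,s}\in X$. Thus each of the $p$ disjoint sets $P_{i,1},\dots,P_{i,p}$ contains a covering edge.

In case (b), all $p$ augmenting edges at $w_t$ cover $(X,Y)$, because their other ends are nodes $a_{i,s}$ with $s<t$. □

### Appendix A.3. Proof of Claim 2.4

The vector with all entries $1/p$ is a solution by Claim 2.3. Conversely, let $Bx=\mathbf 1$.

For $i\in[p]$ and $t\in[L]$, the equations of $S_{i,t-1}$ and $S_{i,t}$ differ in just one term: the edge of $P_{i,\sigma_t(i)}$ at $w_t$ is replaced by the next edge of that path, the one at $a_{i,t}$. Subtracting shows that these two edges have equal values. Every pair of consecutive edges of a path arises in this way, so $x$ has a constant value $y_{i,j}$ on $P_{i,j}$.

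The equations of $S_{i,0}$ and $\{w_t\}$ now read

$$
\sum_{j=1}^p y_{i,j}=1\qquad(i\in[p]),\tag{1}
$$

$$
\sum_{i=1}^p y_{i,\sigma_t(i)}=1\qquad(t\in[L]).\tag{2}
$$

Fix $i,j\in[p]$. Take (2) for the label with $j$ in position $i$ and $1$ elsewhere, and subtract (2) for the label $(1,\dots,1)$. This gives $y_{i,j}=y_{i,1}$. By (1), $y_{i,j}=1/p$ for all $i$ and $j$. □

## References

[1] A. Aazami, J. Cheriyan and B. Laekhanukit, *A bad example for the iterative rounding method for mincost k-connected spanning subgraphs*, Discrete Optimization, **10**, pp. 25–41, 2013.

[2] A. Belgi and Z. Nutov, *Constant-factor approximation algorithms for minimum-cost k-node-connectivity augmentation*, arXiv:2611.35858, 2026.

[3] A. Belgi and Z. Nutov, *Constant-factor approximations for minimum-cost k-connected spanning subgraphs*, arXiv:2612.09940, 2026.

[4] J. Cheriyan and S. Vempala, *Edge covers of setpairs and the iterative rounding method*, Proc. IPCO, pp. 30–44, 2001.

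[5] J. Cheriyan, S. Vempala and A. Vetta, *Network design via iterative rounding of setpair relaxations*, Combinatorica, **26**(3), pp. 255–275, 2006.

[6] J. Cheriyan and L. A. Végh, *Approximating minimum-cost k-node connected subgraphs via independence-free graphs*, arXiv:1212.3981, 2012.

[7] L. Fleischer, K. Jain and D. P. Williamson, *Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems*, Journal of Computer and System Sciences, **72**(5), pp. 838–867, 2006.

[8] A. Frank and T. Jordán, *Minimal edge-coverings of pairs of sets*, Journal of Combinatorial Theory, Series B, **65**, pp. 73–110, 1995.

[9] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, **21**, pp. 39–60, 2001.

[10] Y. Lando and Z. Nutov, *Inapproximability of survivable networks*, Theoretical Computer Science, **410**, pp. 2122–2125, 2009.

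[11] R. Ravi and D. P. Williamson, *An approximation algorithm for minimum-cost vertex-connectivity problems*, Algorithmica, **18**, pp. 21–43, 1997. Erratum, Algorithmica, **34**, pp. 98–107, 2002.
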